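# A Pointwise Oracle Inequality for Quasi-Bayesian Inference in Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quasi-Bayes posteriors with spike-and-slab wavelet priors for a function defined by a conditional moment restriction. When the quasi-likelihood is obtained by integrating the moment function, the posterior satisfies an oracle inequality at all points simultaneously. It therefore adapts, in any dimension, to every positive local smoothness up to the order of the basis. The moment function may be discontinuous and non-monotone, and the design density needs no smoothness. The continuously updated GMM posterior of Ito (2025) lacks this property, because $K$ moments can create an error of order $K/n$. We also prove a Bernstein–von Mises theorem for the sample moments and construct credible sets with exact asymptotic coverage and oracle local width. Finally, we obtain locally adaptive supremum-norm contraction for nonparametric instrumental variable regression.

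Keywords: oracle inequality, local adaptation, quasi-Bayes, instrumental variables.
JEL Classification Codes: C11, C14, C26

## 1. Introduction

Let a function $h_0$ on $\mathcal X=[0,1]^d$ be defined by the restriction

$$\mathbb E[m(Z_i,h_0(X_i))\mid X_i]=0,\qquad Z_i=(Y_i,X_i),\tag{1}$$

where $m$ is known and real-valued. Mean, quantile and expectile regression have this form. If $h_0$ is rough in one region and smooth in another, a procedure should be as accurate at each point as the smoothness near that point permits.

Ito (2025) combines a spike-and-slab prior on Haar wavelets with a continuously updated GMM criterion. The main contraction result there, Theorem 3.4, concerns $d=1$ and a pointwise Hölder exponent $t(x)\le1$. It states that the posterior contracts at the rate $(\log n/n)^{t(x)/(2t(x)+1)}$, uniformly in $x$ and up to any diverging factor. The proof treats the criterion as a sum of functions of single coefficients, which it is not under a random design. Proposition 3.3 below shows that the conclusion fails in a regression with bounded errors, and that retuning the sieve and the number of moments does not restore it. We therefore use a different quasi-likelihood for (1). We obtain three results.

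First, the error of a posterior draw at every point is bounded by a constant times the best local trade-off between bias and noise (Theorem 3.1). This holds for every bounded $h_0$. It gives the rate $(\log n/n)^{t(x)/(2t(x)+d)}$, with a fixed constant, in every dimension and for arbitrarily small or large exponents. The criterion need not be convex or differentiable.

Second, the posterior law of the sample moments satisfies a Bernstein–von Mises (BvM) theorem at every positive smoothness (Theorem 3.5). Under a local self-similarity condition, this yields credible sets with exact asymptotic coverage and oracle width at each point (Theorem 3.7).

Third, we treat nonparametric instrumental variable regression, which Ito leaves open. With degree of ill-posedness $a$, a sieve GMM posterior contracts at the rate $(\log n/n)^{t(x)/(2t(x)+2a+d)}$, uniformly in $x$ (Theorem 3.10).

The proofs never factorize the posterior. We show that a draw is an approximate stationary point of the criterion and that its selected coefficients are not small. A deterministic local argument then shows that every such point is accurate.

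**Literature.** Hoffmann, Rousseau, and Schmidt-Hieber (2015) prove adaptive supremum-norm contraction for spike-and-slab priors in white noise. Ročková and Rousseau (2023) make that result local, and treat fixed-design Gaussian regression with tree and partition priors. Yoo, Rivoirard, and Rousseau (2017) cover spike-and-slab priors in regression with a nearly uniform design and global smoothness above $d/2$, and ask whether such a lower limit is intrinsic. Theorem 3.1 has neither restriction. Pointwise oracle bounds for frequentist estimators appear in Lepski, Mammen, and Spokoiny (1997) and Gach, Nickl, and Spokoiny (2013). Patschkowski and Rohde (2019) construct locally adaptive bands for densities.

Quasi-Bayesian inference follows Chernozhukov and Hong (2003). Kato (2013), Syring and Martin (2023) and Kankanala (2025) give nonparametric rates in $L^2$-type norms. For instrumental variables, Chen and Christensen (2018) determine the minimax supremum-norm rate. Chen, Christensen, and Kankanala (2025) attain it adaptively with a single sieve dimension for the whole domain.

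Integrating an estimating equation to obtain a quasi-likelihood is due to Wedderburn (1974); Agnoletto, Rigon, and Dunson (2023) study the resulting parametric posteriors. The bias from many moments is known from Newey and Smith (2004). Our proofs also borrow four devices: coordinatewise bounds from first-order conditions (Lounici, 2008), the stability of Gibbs measures under removal of an observation (McSherry and Talwar, 2007), the change-of-variable approach to BvM theorems (Castillo and Rousseau, 2015), and conjugation by slowly varying weights (Combes and Thomas, 1973).

**Organization of the paper.** Section 2 defines the model and the posterior. Section 3 states the results and Section 4 their limits. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Lebesgue $L^2$ and supremum norms, $\|u\|_n^2=n^{-1}\sum_iu(X_i)^2$, and $\|\cdot\|$ for Euclidean and operator norms. The symbols $\mathbf P,\mathbf E$ refer to the joint law of the data and one posterior draw $h$. Constants $c,C$ may change from line to line. They depend only on the basis, the slab density and the fixed constants in the assumptions, and never on $n$ or on the prior parameter $\kappa$.

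## 2. Modeling framework

### 2.1. Conditional moment model with varying smoothness

Let $B$ be a known bound on $\|h_0\|_\infty$, and put $\Theta=[-B-2,B+2]$. For $s\in\Theta$ define

$$\mu(x,s)=\mathbb E[m(Z,s)\mid X=x],\qquad F(z)=\sup_{s\in\Theta}|m(z,s)|,$$

$$\operatorname{osc}(z;s,\delta)=\sup_{s'\in\Theta:\,|s'-s|\le\delta}|m(z,s')-m(z,s)|.$$

These suprema are assumed measurable.

**Assumption 2.1.** For some $C_0\ge1$ and all $x\in\mathcal X$, $s\in\Theta$, $\delta>0$:

1. The $Z_i$ are i.i.d., and $X_i$ has a density $f$ with $1/C_0\le f\le C_0$.
2. $\mu(x,h_0(x))=0$ and $\mu(x,s)(s-h_0(x))\ge(s-h_0(x))^2/C_0$.
3. $\mathbb E\big[e^{F(Z)^2/C_0}\{1+\operatorname{osc}(Z;s,\delta)/\delta\}\mid X=x\big]\le C_0$.

**Remark 2.2.** Part 2 is a quantitative identification condition, with the sign of $m$ chosen so that $\mu$ crosses zero upwards. Parts 2 and 3 hold for $m=s-y$ with conditionally sub-Gaussian errors. They hold for $m=\mathbf 1\{y\le s\}-\tau$ if the conditional density of $Y$ is bounded above, and bounded below near $h_0(x)$. They also hold for the non-monotone $m=(s-y)/(1+(s-y)^2)$ with standard Cauchy errors.

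**Sieve approximation with piecewise polynomial wavelets.** Fix any integer $r\ge1$. A polynomial always has total degree less than $r$. Let $I_l(x)$ be the dyadic cube of side $2^{-l}$ containing $x$. Let $\Phi_l$ be the space of functions that are polynomial on every cube of level $l$, and let $P_l$ be the $L^2$ projection onto it.

We use the multiwavelets of Alpert (1993). Take an orthonormal basis of $\Phi_0$ and assign it level $-1$. Rescale an orthonormal basis of $\Phi_1\ominus\Phi_0$ to each dyadic cube, and call the resulting functions *attached* to that cube. This gives an orthonormal basis $(\phi_k)$ with levels $l(k)$. For $r=d=1$ it is the Haar basis.

Let $L$ be the largest integer with $2^{Ld}\le n/(\log n)^3$, and let $\Lambda_n=\{k:l(k)<L\}$. The sieve $\Phi_L$ consists of the functions $h=\sum_{k\in\Lambda_n}\beta_k\phi_k$. The local approximation error of $h_0$ is

$$b_l(x)=\inf_{p\text{ polynomial}}\ \sup_{y\in I_l(x)}|h_0(y)-p(y)|.$$

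It is non-increasing in $l$.

Let $t:\mathcal X\to[t_1,r]$ be any function, with $t_1>0$. The class $\mathcal C(t,M)$ contains the functions $h$ with $\|h\|_\infty\le M$ such that, for every $x$, some polynomial $p_x$ satisfies $|h(y)-p_x(y)|\le M\|y-x\|^{t(x)}$ for all $y$. After enlarging $M$, it contains Ito's class.

### 2.2. Spike-and-slab priors

**Assumption 2.3.** Let $0\le l_0=o(\log n)$ and $1\le\kappa\le\log n$. The prior $\Pi$ draws a support $\lambda\subset\Lambda_n$ that contains every $k$ with $l(k)<l_0$. For every such $\lambda$ and every $k\in\Lambda_n\setminus\lambda$,

$$n^{-2\kappa}\le\Pi(\lambda\cup\{k\})/\Pi(\lambda)\le n^{-\kappa}.$$

Given $\lambda$, the coefficients in $\lambda$ are independent with a fixed continuous positive density $q$ on $\mathbb R$. The other coefficients are zero.

We put $\delta_n=\sqrt{\log n/n}$ and $\varepsilon_n=\sqrt\kappa\,\delta_n$.

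### 2.3. Quasi-Bayes framework

Let $\chi(s)=1\wedge(B+2-|s|)_+$. Extend the moment function to the real line by $\tilde m(z,s)=\chi(s)m(z,s)+(1-\chi(s))s$, and define

$$Q_n(h)=\frac1n\sum_{i=1}^n\int_0^{h(X_i)}\tilde m(Z_i,s)\,ds,\qquad \Pi_n(dh)\propto e^{-nQ_n(h)}\,\Pi(dh).\tag{2}$$

On $\{\|h\|_\infty\le B+1\}$, and up to additive constants, this is the least squares criterion for mean regression and the check loss for quantile regression. The role of its gradient is played by the normalized sample moments

$$G_k(h)=n^{-1/2}\sum_{i=1}^n\tilde m(Z_i,h(X_i))\phi_k(X_i),\qquad k\in\Lambda_n.\tag{3}$$

## 3. Uniform inference adaptive to local smoothness

### 3.1. Pointwise oracle inequality

The best local balance of bias and noise is

$$\xi_n^*(x)=\min_{l_0\le l\le L}\big\{b_l(x)+2^{ld/2}\varepsilon_n\big\}.$$

For $h\in\Phi_L$, let $j(h,x)$ be the smallest $j\ge l_0$ such that $h$ is a polynomial on $I_j(x)$. Put $\sigma(h,x)=2^{j(h,x)d/2}\varepsilon_n$.

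**Theorem 3.1.** *Let Assumptions 2.1 and 2.3 hold. There are constants $\kappa_0,D,C$, depending only on the basis, $B$, $C_0$ and $q$, with the following property. If $\kappa\ge\kappa_0$ and $n$ is large, then on an event of $\mathbf P$-probability at least $1-C/n$,*

$$|h(x)-h_0(x)|\le D\,\xi_n^*(x)\quad\text{and}\quad\sigma(h,x)\le D\,\xi_n^*(x)\qquad\text{for all }x\in\mathcal X.\tag{4}$$

The proof is in Appendix B.1.

**Corollary 3.2.** *In Theorem 3.1, let $h_0\in\mathcal C(t,M)$ and $\xi_n(x)=(\kappa\log n/n)^{t(x)/(2t(x)+d)}$. Then, for a constant $D'$ and all large $n$, uniformly in $t(\cdot)$ and $h_0$,*

$$\mathbb E\,\Pi_n\Big[\sup_x\xi_n(x)^{-1}|h(x)-h_0(x)|>D'\Big]\le C/n.$$

*Proof.* We have $b_l(x)\le C2^{-lt(x)}$. Choose $l$ with $2^{-l(t(x)+d/2)}\asymp\varepsilon_n$. For large $n$ this level lies in $[l_0,L]$, uniformly over $t(x)\in[t_1,r]$. □

For fixed $\kappa$ and constant $t$, this is the minimax supremum-norm rate of Stone (1982). If $C_0$ is unknown, one may let $\kappa$ diverge arbitrarily slowly, at the cost of a factor smaller than $\sqrt\kappa$.

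We next explain why the criterion was changed. In regression with $d=1$ and the first $K_n$ Haar functions as instruments, $K_n$ a power of two, Ito's criterion is

$$nQ_n^{\rm CU}(h)=\frac12\sum_I\frac{\big(\sum_{X_i\in I}(Y_i-h(X_i))\big)^2}{\sum_{X_i\in I}(Y_i-h(X_i))^2}.$$

The sum runs over the dyadic intervals of length $1/K_n$ that contain data. Let $\Pi_n^{\rm CU}$ be the corresponding posterior, for a spike-and-slab prior with standard normal slab on the Haar functions below some level.

**Proposition 3.3.** *Let $X$ be uniform and $Y=h_0(X)+U$. Let $U$ be independent of $X$ and equal to $-1$ and $2$ with probabilities $2/3$ and $1/3$.*

1. *Suppose, as in Ito's example prior, that the wavelets of level $l<\lfloor\log_2n\rfloor$ are selected with probability $2^{-l}$, independently. Then $\liminf_n\mathbb E\,\Pi_n^{\rm CU}[\|h\|_\infty>\sqrt n/2]>0$ for every $h_0$ and $K_n$.*
2. *For any truncation level and any law of the support, let $h_0\equiv1$, $K_n/\sqrt n\to\infty$ and $K_n/n\to0$. Then $\Pi_n^{\rm CU}[\|h-h_0\|_\infty\le cK_n/n]\to0$ in probability, for some $c>0$.*
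3. *Let $K_n=o(n)$ be at least the sieve dimension, and let $0<t<1/4$. Then $\Pi_n^{\rm CU}$ cannot contract in supremum norm both at rate $(\log n/n)^{1/3}$ when $h_0\equiv1$ and at rate $(\log n/n)^{t/(2t+1)}$ when $h_0(x)=x^t$.*

The proof is in Appendix B.1.

### 3.2. Bernstein–von Mises theorem for the sample moments

For positive non-decreasing weights $(\omega_l)$, put $\|y\|_\omega=\sup_k|y_k|/\omega_{l(k)}$. As in Castillo and Nickl (2014), let $\mathcal M_0(\omega)$ be the space of sequences with $|y_k|/\omega_{l(k)}\to0$. Let $\mathcal D$ be the bounded Lipschitz distance between laws on this space. We extend $G(h)=(G_k(h))$ by zero outside $\Lambda_n$, and write $\Sigma(x)=\mathbb E[m(Z,h_0(X))^2\mid X=x]$.

The law of $Z$ and the function $m$ may vary with $n$, provided the constants and the modulus below stay fixed. All limits are therefore uniform.

**Assumption 3.4.**

1. For $s$ within a fixed distance of $h_0(x)$, the derivative $\partial_s\mu$ exists and $|\partial_s\mu(x,s)-\dot\mu(x)|\le\varpi(|s-h_0(x)|)$. Here $\dot\mu(x)=\partial_s\mu(x,h_0(x))$ and $\varpi(0+)=0$.
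2. $\int|\dot\mu-\Sigma|\to0$.
3. $\omega_l/\sqrt l\to\infty$ as $l\to\infty$, and $\omega_{l_0}/\sqrt{\kappa\log n}\to\infty$ as $n\to\infty$.

Part 2 is the information equality. It is obtained by multiplying $m$ by the optimal instrument $\dot\mu(x)/\Sigma(x)$ of Chamberlain (1987). An estimate from an independent pilot sample suffices if it is bounded above and away from zero and is $L^1$-consistent at any rate; one then argues conditionally on the pilot sample. Part 3 forces $l_0\to\infty$, as in Ray (2017).

**Theorem 3.5.** *Let the conditions of Theorem 3.1 and Assumption 3.4 hold, and let $\sup_x\xi_n^*(x)\to0$. Let $\mathcal N_n$ be the centered Gaussian law on $\mathcal M_0(\omega)$ with covariances $\int\phi_k\phi_{k'}\Sigma f$. Then*

$$\mathbb E\,\mathcal D\big[\Pi_n\circ G^{-1},\mathcal N_n\big]\to0\qquad\text{and}\qquad\mathcal D\big[\operatorname{Law}(G(h_0)),\mathcal N_n\big]\to0.$$

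The proof is in Appendix B.2.

### 3.3. Construction of credible bands

Honest adaptive bands require a restriction on $h_0$. We use a local version of the self-similarity condition of Giné and Nickl (2010) that involves no exponent.

**Assumption 3.6.** For a fixed integer $N$, we have $b_{l+N}(x)\le b_l(x)/2$ for all $x$ and all $l\ge l_0$.

Let $\hat h(x)$ and $\sigma_n(x)$ be posterior medians of $h(x)$ and $\sigma(h,x)$. Let $R_n$ be the posterior $(1-\alpha)$-quantile of $\|G(h)\|_\omega$. Define

$$C_n^1=\{h:\|G(h)\|_\omega\le R_n\},\qquad C_n^2=\{h:|h(x)-\hat h(x)|\le\nu\sigma_n(x)\text{ for all }x\},$$

and $C_n=C_n^1\cap C_n^2$. Intersecting two sets follows Castillo and Nickl (2014), Ray (2017) and Ito (2025). Our first set inverts the moments, as in Stock and Wright (2000).

**Theorem 3.7.** *Let the conditions of Theorem 3.1 hold, and let $n$ be large.*

1. *With probability at least $1-C/n$, the width of $C_n^2$ at every $x$ is at most $2\nu D\,\xi_n^*(x)$.*
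2. *Under Assumption 3.6 there is a constant $\nu_0$, depending only on $d,D,N$, such that for $\nu\ge\nu_0$ both $\mathbb P(h_0\in C_n^2)$ and $\mathbb E\,\Pi_n[C_n^2]$ are at least $1-C/n$.*
3. *If in addition Assumption 3.4 holds, then $\mathbb P(h_0\in C_n)\to1-\alpha$, and $\Pi_n[C_n]\to1-\alpha$ in probability.*

The proof is in Appendix B.3.

**Remark 3.8.** Ito assumes $|P_lh_0(x)-h_0(x)|\gtrsim2^{-lt(x)}$ at every $x$. With a common starting level, no continuous function satisfies this, since it equals its average somewhere in each dyadic interval. Assumption 3.6 allows polynomial pieces, and it holds whenever $b_l(x)\asymp2^{-lt(x)}$. An example with any Lipschitz $t$ is $\sum_I|I|^{1/2+t(x_I)/d}\phi_I$, where $x_I$ is the center of the cube $I$ and $\phi_I$ is one wavelet attached to it. Dependence of the width on a self-similarity constant is to be expected from Armstrong (2021).

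### 3.4. Endogenous regressors

Now let $Y=h_0(X)+U$ with $\mathbb E[U\mid W]=0$. The conditional law of $X$ given $W$ is unknown, and the degree of ill-posedness $a\ge0$ is known.

In this subsection $(\phi_k)$ is a tensor-product basis of continuous wavelets on $\mathcal X$ with $r$ vanishing moments (Cohen, Daubechies, and Vial, 1993). Thus $|\phi_k|\le C2^{l(k)d/2}$, and $\phi_k$ is supported within distance $C2^{-l(k)}$ of a point $x_k$ of the grid of mesh $2^{-l(k)}$. Each grid point is used boundedly often per level. We take $l_0$ above the coarsest level.

Let $L$ be the largest integer with $2^{L(a+d)}\le\sqrt n/(\log n)^2$. Put $\Lambda_n=\{k:l(k)<L\}$ and $J=|\Lambda_n|$. For a vector $\psi(W)$ of $K$ instruments and a positive semi-definite weight $\Omega_n$, the criterion is

$$Q_n(h)=\tfrac12g_n(h)^T\Omega_ng_n(h),\qquad g_n(h)=\frac1n\sum_i\psi(W_i)(Y_i-h(X_i)).\tag{5}$$

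Put $\Gamma_k=2^{al(k)}\mathbb E[\psi(W)\phi_k(X)]$. Let $\Gamma$ have columns $\Gamma_k$, $k\in\Lambda_n$, and let $\hat\Gamma$ be its sample analogue. The separation of two indices is measured by

$$\rho_{kk'}=2^{|l(k)-l(k')|}\big(1+2^{l(k)\wedge l(k')}\|x_k-x_{k'}\|\big).$$

**Assumption 3.9.**

1. The data are i.i.d., $X$ has a density bounded by $C_0$, and $\mathbb E[e^{U^2/C_0}\mid W]\le C_0$. Also $K\le C_0J$, $\|\psi(W)\|^2\le C_0J$ and $\|\mathbb E\psi\psi^T\|\le C_0$.
2. $\|\sum_k\theta_k\Gamma_k\|\le C_0\|\theta\|$ for all square-summable $\theta$, and $\|\Gamma\theta\|\ge\|\theta\|/C_0$ for $\theta\in\mathbb R^J$.
3. There is a non-random symmetric $\Omega$ with $\|\Omega\|\le C_0$ such that $\|\Omega_n-\Omega\|\le C_02^{aL}\sqrt J\delta_n$ with probability at least $1-C_0/n$.
4. Put $A_{kk'}=\Gamma_k^T\Omega\Gamma_{k'}$ and $A=\Gamma^T\Omega\Gamma$. The eigenvalues of $A$ are at least $1/C_0$. The absolute row sums of $A^{-1}$ and of $(A_{kk'}\rho_{kk'}^{2r+d})_{k,k'\in\Lambda_n}$ are at most $C_0$.

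Part 2 is a sieve form of the usual link condition. For the two-stage least squares weight, part 4 asks that the operator be almost diagonal in the wavelet basis. No such structure is needed for the feasible weight

$$\Omega_n=\hat\Gamma(\hat\Gamma^T\hat\Gamma)^{-2}\hat\Gamma^T.$$

For this weight, parts 3 and 4 follow from parts 1 and 2 after enlarging $C_0$. Indeed, its population version gives $A=I$. The weight is also a Lipschitz function of $\hat\Gamma$ near $\Gamma$, so (B.9) below gives part 3.

**Theorem 3.10.** *Let $\Pi_n$ be the posterior based on (5), let Assumptions 2.3 and 3.9 hold, and let $h_0\in\mathcal C(t,M)$. Suppose that either $t_1>d$, or $t_1>d/2$ and $\sum_{k'\notin\Lambda_n}|A_{kk'}|\le C_0$ for all $k\in\Lambda_n$. There are constants $\kappa_0,D,C$ such that, for $\kappa\ge\kappa_0$ and large $n$,*

$$\mathbb E\,\Pi_n\Big[\sup_x\Big(\frac{n}{\kappa\log n}\Big)^{\frac{t(x)}{2t(x)+2a+d}}|h(x)-h_0(x)|>D\Big]\le\frac Cn.$$

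The proof is in Appendix B.4. For fixed $\kappa$ and constant $t$, this is the minimax rate of Chen and Christensen (2018).

## 4. Discussion

Local adaptation of spike-and-slab posteriors requires neither an orthogonal design nor a smooth or convex criterion. Some restrictions remain. Model (1) has one moment function, which depends on $h$ through $h(X)$ and has a sub-Gaussian envelope. Our priors are sparser than the least sparse ones Ito allows, and we have not optimized $\kappa_0$. Theorem 3.5 concerns the sample moments, and we make no claim about asymptotic normality of the wavelet coefficients. Exact coverage is a property of $C_n$, while the enclosing band $C_n^2$ is conservative. For endogenous regressors we prove contraction only, and we treat $a$ as known.

# Appendices

## A. Local polynomial approximation

**Lemma A.1.** *Let $I=I_l(x)$, and let $v$ be a polynomial on $I$ that vanishes elsewhere. Then*

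$$\|v\|_\infty\le C2^{ld/2}\|v\|_2,\qquad\sup_I|h_0-P_lh_0|\le Cb_l(x),\qquad\sum_k|\langle v,\phi_k\rangle|\le C\|v\|_2.$$

*Proof.* The first bound is the equivalence of norms on polynomials, rescaled to $I$. It shows that $P_l$ is bounded in the supremum norm on $I$. Since $P_l$ fixes polynomials, the second bound follows.

For the third, $v$ is orthogonal to all wavelets of level at least $l$. At each level $j<l$, boundedly many wavelets meet $I$. For these, $|\langle v,\phi_k\rangle|\le C2^{(j-l)d/2}\|v\|_2$. Sum over $j$. □

## B. Proofs

Throughout, $n$ is large and $\mathcal L=nQ_n$.

### B.1. Proofs of the results in Section 3.1

The first lemma applies to any criterion and is used again in Appendix B.4.

**Lemma B.1.** *Let Assumption 2.3 hold with $|\Lambda_n|\le n$, and let $1\le\tau_k\le\sqrt n/(2\log n)$. Suppose that functions $G_k$ and $R_k$ of the data and $h$ satisfy*

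$$\big|\mathcal L(h+s\tau_k\phi_k/\sqrt n)-\mathcal L(h)-sG_k(h)\big|\le R_k(h,|s|),$$

*with $R_k$ non-decreasing in $|s|$. Let $\mathcal A$ be an event on which $\max_k|\beta_k|\le C_1$, and suppose that $\mathbf E[\mathbf 1_{\mathcal A}e^{R_k(h,s)}]\le e^{C_1s^2}$ for $0\le s\le2\log n$. Then*

$$\mathbf E\big[\mathbf 1_{\mathcal A}\mathbf 1\{k\in\lambda\}e^{sG_k/2}\big]\le Ce^{Cs^2},\qquad|s|\le2\log n.\tag{B.1}$$

*Moreover, there is a constant $\gamma>0$ such that, for $\kappa\ge12$, the following hold on $\mathcal A$ outside an event of probability $C/n$:*

- *(a) $|G_k|\le C\sqrt n\,\varepsilon_n$ for all $k\in\Lambda_n$;*
- *(b) $|G_k|\le C\sqrt n\,\delta_n$ for all $k\in\lambda$;*
- *(c) $|\beta_k|\ge\gamma\tau_k\varepsilon_n$ for all $k\in\lambda$ with $l(k)\ge l_0$.*

*Proof.* Let $\Delta_s=\mathcal L(h+s\tau_k\phi_k/\sqrt n)-\mathcal L(h)$. On $\mathcal A$, translating a selected coefficient by at most one changes its prior density by a bounded factor. A change of variable therefore gives $\mathbf E[\mathbf 1_{\mathcal A}\mathbf 1\{k\in\lambda\}e^{-\Delta_s}]\le C$. Since $-sG_k\le-\Delta_s+R_k(h,|s|)$, the Cauchy–Schwarz inequality gives (B.1). Chernoff's bound yields

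$$\mathbf P(\mathcal A,\ k\in\lambda,\ |G_k|>y)\le Ce^{-c(y\wedge\log n)^2},\tag{B.2}$$

and a union bound gives (b).

Put $T=\sqrt{\kappa\log n}\le\log n$. By Markov's inequality and a union bound, we may assume that $R_k(h,s)\le C_1s^2+3\log n$ for all $k$ and for $s\in\{\gamma T,2T\}$.

Suppose that (c) fails at $k$. By (b), for a sufficiently small constant $\gamma$,

$$\mathcal L(h-\beta_k\phi_k)-\mathcal L(h)\le C\gamma T\sqrt{\log n}+C_1\gamma^2T^2+3\log n\le T^2/2.$$

Consider the draws with $k\in\lambda$ for which the left side is at most $T^2/2$. Compare each with the draw obtained by deleting $k$, and integrate out $\beta_k$. This bounds their posterior mass by $e^{T^2/2}n^{-\kappa}=n^{-\kappa/2}$. A union bound gives (c).

Finally, suppose that $k\notin\lambda$ and $G_k<-(4C_1+7)T$. Then $\Delta_s\le-4T^2$ for all $s\in[T,2T]$. The corresponding values of $\beta_k$ have slab probability at least $c/\sqrt n$. Adding $k$ with such a value thus multiplies posterior mass by at least $cn^{-2\kappa-1/2}e^{4T^2}$. As the total mass is one, these draws have mass at most $Cn^{1/2-2\kappa}$. The other sign is symmetric, and (a) follows. □

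From here to the end of Appendix B.3 we write $m$ for $\tilde m$ and define $\mu$ and $\operatorname{osc}$ accordingly on $\mathbb R$. The envelope $F$ is unchanged. The functions $\chi(s)$ and $(1-\chi(s))s$ are Lipschitz, and $s(s-h_0)\ge(s-h_0)^2/2$ for $|s|\ge B+1$. Assumption 2.1 therefore gives, for $s\in\mathbb R$, $0<\delta\le1$ and every fixed $y\ge0$,

$$\begin{gathered}\mu(x,s)(s-h_0(x))\ge c(s-h_0(x))^2,\qquad|\mu(x,s)|\le C|s-h_0(x)|,\\|m-\mu|+\operatorname{osc}\le C(F+1),\qquad\mathbb E[e^{yF(Z)}\operatorname{osc}(Z;s,\delta)\mid X]\le C_y\delta.\end{gathered}\tag{B.3}$$

The $i$-th term of $\mathcal L(h)$ equals $H(Z_i,h(X_i))+\int_0^{h(X_i)}(1-\chi(s))s\,ds$. Here $|H(z,\cdot)|\le(B+2)F(z)$, and $H(z,\cdot)$ is $F(z)$-Lipschitz.

For $\mathcal T\subset\{1,\dots,n\}$, let $\Pi^{\mathcal T}$ be the posterior with the terms $H(Z_i,\cdot)$, $i\in\mathcal T$, removed. It does not depend on $(Y_i)_{i\in\mathcal T}$, and

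$$\big|\log(d\Pi_n/d\Pi^{\mathcal T})\big|\le2(B+2)\sum_{i\in\mathcal T}F(Z_i).\tag{B.4}$$

**Lemma B.2.** *Write $X^n=(X_1,\dots,X_n)$. For non-negative measurable functions $V_i$,*

$$\mathbf E\Big[\prod_{i\in\mathcal T}V_i(Z_i,h)\Bigm|X^n\Big]\le\prod_{i\in\mathcal T}\sup_g\mathbb E\big[e^{2(B+2)F(Z_i)}V_i(Z_i,g)\mid X_i\big].$$

*Consequently, for $\zeta_i\in[0,1]$ depending only on $X^n$,*

$$\mathbf E\Big[\exp\Big\{\sum_i\zeta_i\operatorname{osc}(Z_i;h(X_i),\zeta_i)\Big\}\Bigm|X^n\Big]\le\exp\Big\{C\sum_i\zeta_i^2\Big\}.\tag{B.5}$$

*Proof.* Use (B.4) to replace $\Pi_n$ by $\Pi^{\mathcal T}$, and integrate out the conditionally independent $Y_i$, $i\in\mathcal T$. This proves the first bound.

For the second, take $V_i=\exp\{\zeta_i\operatorname{osc}(Z_i;h(X_i),\zeta_i)\}-1$. By (B.3), the $i$-th factor on the right of the first bound is at most $C\zeta_i^2$. Expand $\prod_i(1+V_i)$ over subsets $\mathcal T$ and sum. □

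**Lemma B.3.** *There are a constant $C_*$ and a data event of probability at least $1-C/n$ on which the following hold.*

1. *$c\|u\|_2\le\|u\|_n\le C\|u\|_2$ for all $u\in\Phi_L$.*
2. *$\Pi_n[\|h\|_2>C_*-1]\le e^{-n}$.*
3. *Let $I$ be any cube of level at most $L$, and let $S\subset\Lambda_n$ be any set of wavelets attached to $I$ or its subcubes. Let $\mathcal V$ be spanned by these wavelets and the polynomials on $I$, extended by zero. For all $g,u\in\mathcal V$ with $\|g\|_2\le C_*$,*
$$\Big|\frac1n\sum_i\{m(Z_i,g(X_i))-\mu(X_i,g(X_i))\}u(X_i)\Big|\le C\delta_n\sqrt{|S|+1}\,\|u\|_2.$$

*Proof.* (1) On each cube of level $L$, take an orthonormal basis of the polynomials. Each entry of its empirical Gram matrix averages variables whose size and variance are at most $C2^{Ld}$. By Bernstein's inequality, a deviation by a fixed constant has probability at most $2e^{-c(\log n)^3}$. A union bound and the bounds on $f$ give the claim.

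(2) With probability at least $1-e^{-n}$ we have $\sum_iF(Z_i)\le Cn$. Together with part 1, this gives $\mathcal L(h)\ge cn\|h\|_2^2-Cn$. It also gives $\mathcal L(h)\le Cn$ when $\max_k|\beta_k|\le1/n$. The latter set has prior mass at least $(c/n)^{|\Lambda_n|}\ge e^{-n}$. Bayes' formula gives the claim for large $C_*$.

(3) Condition on a design satisfying part 1. The sum is linear in $u$, so it suffices to take $u$ in a $1/2$-net of the unit sphere of $\mathcal V$. Since $\|g\|_\infty\le\sqrt n\|g\|_2$ on $\Phi_L$, the admissible $g$ have a $1/n$-net in supremum norm with at most $n^{C(|S|+1)}$ points.

Replacing $g$ by a net point $g'$ changes the average by at most

$$\frac1n\sum_i|u(X_i)|\{\operatorname{osc}(Z_i;g'(X_i),1/n)+C/n\}.$$

This bound has conditional mean at most $C/n$. By (B.3), both its centered version and the average at $g'$ are sub-Gaussian with variance proxy $C/n$. There are at most $n^{C(|S|+1)}$ choices of $(I,S,g',u)$ for each value of $|S|$. A union bound completes the proof. □

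*Proof of Theorem 3.1.*

**Step 1: approximate stationarity.** Let $\mathcal A$ be the intersection of the event of Lemma B.3 with $\{\|h\|_2\le C_*\}$. Apply Lemma B.1 with $\tau_k=1$, with $G_k$ from (3), and with

$$R_k(h,s)=\sum_i\zeta_i\operatorname{osc}(Z_i;h(X_i),\zeta_i),\qquad\zeta_i=s|\phi_k(X_i)|/\sqrt n.$$

For $s\le2\log n$, the choice of $L$ gives $\zeta_i\le1$. The hypothesis on $R_k$ follows from (B.5) and Lemma B.3(1). Hence $\mathcal A$ and (a)–(c) hold with probability at least $1-C/n$. The rest of the proof is deterministic.

**Step 2: two local inequalities.** Let $I=I_j(x)$ with $l_0\le j\le L$, and put

$$v_I=\mathbf 1_IP_j(h-h_0),\qquad h_I^+=\mathbf 1_I(h-P_jh),\qquad\bar b_I=2^{-jd/2}b_j(x).$$

Let $S$ be the set of selected wavelets attached to $I$ or its subcubes, so that $h_I^+=\sum_{k\in S}\beta_k\phi_k$. By (c),

$$\delta_n\sqrt{|S|}\le\frac{\|h_I^+\|_2}{\gamma\sqrt\kappa},\qquad\delta_n\sum_{k\in S}|\beta_k|\le\frac{\|h_I^+\|_2^2}{\gamma\sqrt\kappa}.$$

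Write $\Psi(u)=n^{-1}\sum_im(Z_i,h(X_i))u(X_i)$. By (a) and Lemma A.1, $|\Psi(v_I)|\le C\varepsilon_n\|v_I\|_2$. By (b), $|\Psi(h_I^+)|\le C\|h_I^+\|_2^2/\sqrt\kappa$.

Let $u$ be either $v_I+h_I^+$ or $h_I^+$, and put $e=\mathbf 1_I(h-h_0)-u$. By (B.3), at every point of $I$,

$$\mu(\cdot,h)\,u\ge c(u+e)^2-C|u+e||e|\ge c'u^2-C'e^2.$$

Average over the design, and apply Lemma B.3 with $g=h\mathbf 1_I$. This gives

$$c\|u\|_2^2\le\Psi(u)+C\|e\|_n^2+C\big(\delta_n+\|h_I^+\|_2/\sqrt\kappa\big)\|u\|_2.$$

The functions $v_I$ and $h_I^+$ are orthogonal. For large $\kappa_0$, all terms with the factor $1/\sqrt\kappa$ can therefore be absorbed on the left. For $u=v_I+h_I^+$ we have $\|e\|_n\le C\bar b_I$, and hence

$$\|v_I\|_2+\|h_I^+\|_2\le C(\varepsilon_n+\bar b_I).\tag{B.6}$$

For $u=h_I^+$ we have $\|e\|_n\le C(\|v_I\|_2+\bar b_I)$, and hence $\|h_I^+\|_2\le C(\|v_I\|_2+\bar b_I+\delta_n)$. By (c), a non-zero $h_I^+$ has norm at least $\gamma\varepsilon_n$. After increasing $\kappa_0$, there is thus a constant $\eta>0$ such that

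$$\|v_I\|_2+\bar b_I\le\eta\varepsilon_n\quad\Longrightarrow\quad h_I^+=0.\tag{B.7}$$

**Step 3: bounding the local resolution.** Fix $x$ and $l\in[l_0,L]$, and abbreviate $I_j=I_j(x)$. Let $j_0$ be the smallest integer $j\ge l$ with $2^{-jd/2}b_l(x)\le\eta\varepsilon_n/2$. Then

$$2^{j_0d/2}\varepsilon_n\le C\{b_l(x)+2^{ld/2}\varepsilon_n\}.\tag{B.8}$$

For $j_0\le j\le L$ we have $\bar b_{I_j}\le\eta\varepsilon_n/2$, so (B.6) gives $\|v_{I_j}\|_2+\|h_{I_j}^+\|_2\le C\varepsilon_n$. By (c), the number of selected wavelets attached to $I_{j_0}$ or its subcubes is at most an integer constant $s_*$.

Suppose that $j_0\le j\le L-N_1$ and that no selected wavelet is attached to $I_j,\dots,I_{j+N_1-1}$. Then $P_{j+N_1}h=P_jh$ on $I_{j+N_1}$. By Lemma A.1,

$$\|v_{I_{j+N_1}}\|_\infty\le\|v_{I_j}\|_\infty+Cb_j(x)\le C2^{jd/2}\varepsilon_n.$$

Hence $\|v_{I_{j+N_1}}\|_2\le C2^{-N_1d/2}\varepsilon_n\le\eta\varepsilon_n/2$ for a large constant $N_1$. By (B.7), $h$ is a polynomial on $I_{j+N_1}$.

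Put $j_1=L\wedge(j_0+(s_*+1)N_1)$. If $j_1<L$, one of the $s_*+1$ consecutive blocks of $N_1$ levels starting at $j_0$ contains no selected wavelet, so $h$ is a polynomial on $I_{j_1}$. If $j_1=L$, this holds trivially. Thus $j(h,x)\le j_1$. Lemma A.1 and (B.6) give

$$|h(x)-h_0(x)|\le\|v_{I_{j_1}}\|_\infty+Cb_l(x)\le C\{2^{j_1d/2}\varepsilon_n+b_l(x)\}.$$

Since $j_1\le j_0+C$, both parts of (4) follow from (B.8) by minimizing over $l$. □

*Proof of Proposition 3.3.*

(1) Take $l=\lfloor\log_2n\rfloor-1$, so that $2^l>n/4$. Let $p$ be the fraction of level-$l$ intervals that contain no observation. Then $\mathbb Ep\ge(1-4/n)^n\ge c$. The wavelets attached to these intervals do not enter the criterion, so they keep their prior law. One of them has $|\beta_k|\ge1$ with posterior probability at least $1-e^{-cp}\ge c'p$. In that case $\|h\|_\infty\ge2^{l/2}>\sqrt n/2$.

(2) Let $n_I$ be the number of observations in $I$. Let $A_I$ and $B_I$ be the means of the residuals and of their squares in $I$. Then

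$$\partial_s\,nQ_n^{\rm CU}(h+s)\big|_{s=0}=-\sum_In_I\big(A_I/B_I-A_I^3/B_I^2\big).$$

If $\|h-h_0\|_\infty\le1/2$, the residuals are bounded and $B_I\ge1/4$. The derivative then differs from its value at $h_0$ by at most $Cn\|h-h_0\|_\infty$.

At $h_0$ we have $A_I=\bar U_I$, the mean error in $I$, and $B_I=2+\bar U_I$ because $U^2=U+2$. The derivative at $h_0$ is therefore

$$-\frac12\sum_iU_i+\frac14\sum_In_I\bar U_I^2+O\Big(\sum_In_I|\bar U_I|^3\Big).$$

The first term is $O_p(\sqrt n)=o_p(K_n)$. Given the design, the variables $n_I\bar U_I^2$ are independent, with mean $2$ and bounded variance, and $n_I|\bar U_I|^3$ has mean at most $Cn_I^{-1/2}$. The counts $n_I$ are identically distributed and diverge in probability. Thus the derivative at $h_0$ equals $K_n(1/2+o_p(1))$.

For small $c$, with probability tending to one, the derivative is at least $K_n/4$ throughout $\{\|h-h_0\|_\infty\le2cK_n/n\}$. On the ball of radius $cK_n/n$, subtracting the constant $cK_n/n$ then lowers $nQ_n^{\rm CU}$ by at least $cK_n^2/(4n)$. On this ball the constant coefficient is close to one, so it is selected, and its prior density changes by a bounded factor. The ball therefore has posterior mass at most $Ce^{-cK_n^2/(4n)}\to0$.

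(3) By part 2, applied along subsequences, the first rate requires $K_n\lesssim n^{2/3}(\log n)^{1/3}$. Every sieve function is at distance at least $K_n^{-t}/2$ from $x^t$, so the second rate requires $K_n\gtrsim(n/\log n)^{1/(2t+1)}$. These requirements are incompatible for $t<1/4$. □

### B.2. Proofs of the results in Section 3.2

*Proof of Theorem 3.5.* Fix a finite linear combination $v=\sum v_k\phi_k$, and put $G_v=\sum v_kG_k$ and $V_n=\int v^2\dot\mu f$. We have $\mathcal L(h+v/\sqrt n)-\mathcal L(h)=G_v(h)+\sum_iT_i(h)$, where

$$T_i(h)=\int_0^{v(X_i)/\sqrt n}\{m(Z_i,h(X_i)+s)-m(Z_i,h(X_i))\}\,ds.$$

**Step 1: $\sum_iT_i(h)-V_n/2\to0$ in $\mathbf P$-probability.** Define $\bar T_i$ in the same way with $\mu$ in place of $m$, and put $e_i=T_i-\bar T_i$. Theorem 3.1 gives $\|h-h_0\|_\infty\to0$ in probability. Assumption 3.4(1) and the law of large numbers then give $\sum_i\bar T_i(h)-V_n/2\to0$.

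For fixed $g$, the variable $e_i(g)$ has conditional mean zero. By (B.3), for each fixed $y$ and uniformly in $g$,

$$\mathbb E[e^{yF(Z_i)}|e_i(g)|\mid X_i]\le C/n,\qquad\mathbb E[e^{yF(Z_i)}e_i(g)^2\mid X_i]\le Cn^{-3/2}.$$

Here and below, constants may depend on $v$ and $y$. Lemma B.2 gives $\sum_i\mathbf Ee_i(h)^2\to0$.

For the cross terms, take $\mathcal T=\{i,j\}$ with $i\ne j$. Put $\bar F=F(Z_i)+F(Z_j)$ and $\Delta(h)=1\wedge\max_{i'}|h(X_{i'})-h_0(X_{i'})|$. The two removed terms differ from their values at $h_0$ by at most $C\bar F\Delta(h)$. Hence

$$\Big|\frac{d\Pi_n}{d\Pi^{\mathcal T}}(h)-1\Big|\le e^{C\bar F}\Big\{\Delta(h)+\int\Delta\,d\Pi^{\mathcal T}\Big\}.$$

Since $\Pi^{\mathcal T}$ does not depend on $Y_i$ or $Y_j$, we have $\mathbb E\int e_ie_j\,d\Pi^{\mathcal T}=0$. Integrating out $Y_i$ and $Y_j$ in the remaining term gives

$$|\mathbf E[e_i(h)e_j(h)]|\le Cn^{-2}\,\mathbb E\int\Delta\,d\Pi^{\mathcal T}\le Cn^{-2}(\mathbf E\Delta(h)^2)^{1/2}.$$

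The last inequality uses (B.4) and Cauchy–Schwarz. The bound is $o(n^{-2})$ uniformly in $i,j$, so $\mathbf E(\sum_ie_i(h))^2\to0$.

**Step 2: finite-dimensional laws.** For large $n$, all wavelets in $v$ have level below $l_0$. On $\mathcal A$, translation by $v/\sqrt n$ changes the prior density by a factor $1+o(1)$, uniformly. The translate of $\{\|h\|_2\le C_*\}$ contains $\{\|h\|_2\le C_*-1\}$. By Lemma B.3(2),

$$\int\mathbf 1_{\mathcal A}\,e^{-G_v-\sum_iT_i}\,d\Pi_n\to1\quad\text{in probability}.$$

By (B.1) and Hölder's inequality, $\mathbf E[\mathbf 1_{\mathcal A}e^{-2G_v}]$ is bounded. By (B.5), so is $\mathbf Ee^{4|\sum_iT_i|}$. Step 1 and Cauchy–Schwarz now give

$$\int\mathbf 1_{\mathcal A}\,e^{-G_v}\,d\Pi_n-e^{V_n/2}\to0\quad\text{in probability}.$$

By Assumption 3.4(2), $V_n-\int v^2\Sigma f\to0$. Every subsequence has a further subsequence along which the covariances converge and the last display holds almost surely for all $v$ with rational coefficients. The continuity theorem for Laplace transforms gives the finite-dimensional posterior limits. The finite-dimensional limits of $G(h_0)$ follow from Lindeberg's theorem.

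**Step 3: tails.** For $\eta>0$, (B.2) gives

$$\mathbf P\Big(\mathcal A,\ \max_{l_1\le l(k)<l_0}|G_k(h)|/\omega_{l(k)}>\eta\Big)\le C\sum_{l\ge l_1}2^{ld}e^{-c\eta^2\omega_l^2}+Cne^{-c(\log n)^2}.$$

This tends to zero as $n\to\infty$ and then $l_1\to\infty$. The levels $l(k)\ge l_0$ are negligible by (a) and Assumption 3.4(3). The coordinates of $\mathcal N_n$ are uniformly sub-Gaussian. So are those of $G(h_0)$, conditionally on a design satisfying Lemma B.3(1). The same union bound therefore controls their tails. Together with Step 2, this proves both statements. □

### B.3. Proofs of the results in Section 3.3

*Proof of Theorem 3.7.* Call a draw *good* if it lies in the event of Theorem 3.1. By Markov's inequality, good draws have posterior mass above $1/2$ with probability at least $1-C/n$. In that case $|\hat h-h_0|\le D\xi_n^*$ and $\sigma_n\le D\xi_n^*$ everywhere. This proves part 1.

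Under Assumption 3.6, $b_l(x)\le2B\,2^{-(l-l_0)/N}$. Taking $2^{ld}\asymp\sqrt n$ shows that $\sup_x\xi_n^*(x)\le n^{-c}$. Since $2^{Ld/2}\varepsilon_n\ge c/\log n$, it follows from (4) that $L-j(h,x)\to\infty$ uniformly over $x$ and good $h$.

Fix an integer $p\ge1$ with $2^{-p}D\le1/2$. Let $h$ be good and $j=j(h,x)$, so that $j+pN\le L$. Since $h$ is a polynomial on $I_j(x)$,

$$b_j(x)\le\sup_{I_j(x)}|h-h_0|\le D\sup_{y\in I_j(x)}\big\{b_{j+pN}(y)+2^{(j+pN)d/2}\varepsilon_n\big\}\le\tfrac12b_j(x)+D2^{pNd/2}\sigma(h,x).$$

Consequently $\xi_n^*(x)\le b_j(x)+\sigma(h,x)\le D_N\sigma(h,x)$, where $D_N=1+2D2^{pNd/2}$. Taking medians gives $\xi_n^*\le D_N\sigma_n$. For $\nu\ge\nu_0:=2DD_N$, the band $C_n^2$ thus contains $h_0$ and every good draw. This proves part 2.

For part 3, pass to a subsequence along which the covariances converge. By the tail bound in Step 3 of Appendix B.2, $\mathcal N_n$ converges to a Gaussian law on $\mathcal M_0(\omega)$. Its coordinates are non-degenerate because $\dot\mu f\ge C_0^{-2}$. The norm on $\mathcal M_0(\omega)$ is attained at some coordinate, so its limiting distribution function $F_\infty$ is continuous.

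By Theorem 3.5, the posterior distribution function of $\|G(h)\|_\omega$ converges uniformly to $F_\infty$ in probability. The distribution function of $\|G(h_0)\|_\omega$ has the same limit. For each small $\eta>0$, with probability tending to one, $R_n$ lies between the $(1-\alpha-\eta)$- and $(1-\alpha+\eta)$-quantiles of $F_\infty$. Hence the coverage and the posterior mass of $C_n^1$ tend to $1-\alpha$. Part 2 completes the proof. □

### B.4. Proofs of the results in Section 3.4

*Proof of Theorem 3.10.* Write $\beta_k^0=\langle h_0,\phi_k\rangle$, $\theta_k=2^{-al(k)}\beta_k$ and $\theta_k^0=2^{-al(k)}\beta_k^0$. Put $e=(\theta_k-\theta_k^0)_{k\in\Lambda_n}$. Above the coarsest level, the vanishing moments give, for every $x$,

$$|\beta_k^0|\le C2^{-l(k)d/2}\big(2^{-l(k)}+\|x_k-x\|\big)^{t(x)}.$$

In particular $|\theta_k^0|\le C2^{-l(k)(a+d/2+t_1)}$, and the wavelet series of $h_0$ converges uniformly. Let $h_{0,L}$ be its truncation to $\Lambda_n$, and put $z=g_n(h_{0,L})$. Then $g_n(h)=z-\hat\Gamma e$.

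**Step 1: sampling errors.** We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It concerns independent centered $K\times J$ matrices $E_i$ with $\|E_i\|\le R$ and with $\|\sum\mathbb EE_iE_i^T\|$ and $\|\sum\mathbb EE_i^TE_i\|$ at most $v$. It states that $\|\sum E_i\|\ge y$ has probability at most $(K+J)\exp\{-y^2/(2v+2Ry/3)\}$.

Apply it to the centered matrices $\psi(W_i)(\phi_k(X_i))_{k\in\Lambda_n}^T$, with $R=CJ$ and $v=CnJ$. With probability at least $1-C/n$,

$$\|\hat\Gamma-\Gamma\|\le C\eta_n,\qquad\eta_n:=2^{aL}\sqrt J\delta_n.\tag{B.9}$$

The choice of $L$ gives $\eta_n\sqrt J\le C(\log n)^{-3/2}$.

For a fixed unit vector $u$ and $p\ge2$, the $p$-th absolute moment of $u^T\psi(W)(Y-h_{0,L}(X))$ is at most $p!\,C^pJ^{(p-2)/2}$. Bernstein's inequality gives $|u^T(z-\mathbb Ez)|\le C\delta_n$ with probability at least $1-n^{-3}$. We use this in the coordinate directions and in the directions of $\Omega\Gamma_k$, $k\in\Lambda_n$.

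The mean $\mathbb Ez=\sum_{k\notin\Lambda_n}\theta_k^0\Gamma_k$ has norm at most $C2^{-L(a+t_1)}$. This is at most $\sqrt J\delta_n$ if $t_1>d/2$, and at most $\delta_n$ if $t_1>d$. Under the second alternative of the theorem, $|\Gamma_k^T\Omega\mathbb Ez|\le C2^{-L(a+d/2+t_1)}\le\delta_n$. In both cases, with probability at least $1-C/n$,

$$\|z\|\le C\sqrt J\delta_n,\qquad\max_{k\in\Lambda_n}|\Gamma_k^T\Omega z|\le C\delta_n.\tag{B.10}$$

**Step 2: approximate stationarity.** Work on the event where (B.9), (B.10) and the bound in Assumption 3.9(3) hold. The eigenvalues of $\hat A=\hat\Gamma^T\Omega_n\hat\Gamma$ then lie in $[c,C]$, and

$$c\|e\|^2-CJ\delta_n^2\le Q_n(h)\le C\|e\|^2+CJ\delta_n^2.$$

The set $\{\lambda=\Lambda_n,\ \max_{k\in\Lambda_n}|\beta_k-\beta_k^0|\le1/n\}$ has prior mass at least $2^{-J}n^{-2\kappa J}(c/n)^J\ge e^{-CnJ\varepsilon_n^2}$. By Bayes' formula, $\|e\|\le C\sqrt J\varepsilon_n$ with posterior probability at least $1-1/n$. This bound implies $\max_k|\beta_k|\le C$.

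Lemma B.1 applies on the intersection of these events, with

$$\tau_k=2^{al(k)},\qquad G=\sqrt n(\hat Ae-\hat\Gamma^T\Omega_nz),\qquad R_k(h,s)=\hat A_{kk}s^2/2.$$

By Step 1, every coordinate of $G/\sqrt n-Ae$ is bounded in absolute value by $C\delta_n+C\eta_n\sqrt J\varepsilon_n\le C\delta_n$. Combine (a)–(c) with the row sum bound on $A^{-1}$. With $\mathbf P$-probability at least $1-C/n$,

$$\max_k|e_k|\le C\varepsilon_n,\qquad|(Ae)_k|\le C\delta_n\ \ (k\in\lambda),\qquad|\theta_k|\ge\gamma\varepsilon_n\ \ (k\in\lambda,\ l(k)\ge l_0).\tag{B.11}$$

The rest of the proof is deterministic.

**Step 3: localization.** Fix $x$, and choose $j$ with $2^{-j(a+d/2+t(x))}\asymp\varepsilon_n$. For large $n$ we have $l_0\le j<L$, uniformly in $x$. Let $S=\{k\in\lambda:l(k)\ge j\}$, and let $\theta_S$ be $\theta$ with the coordinates outside $S$ set to zero. Put $p=2r+d$ and

$$y_k=2^{-(l(k)-j)d/2}\big(1+2^j\|x_k-x\|\big)^r\qquad\text{for }l(k)\ge j.$$

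Let $k\in S$ and $k'\in\Lambda_n$. If $l(k')\ge j$, then $|(e-\theta_S)_{k'}|=|\theta_{k'}^0|\le C\varepsilon_ny_{k'}$ and $y_{k'}\le\rho_{kk'}^py_k$. If $l(k')<j$, then $|(e-\theta_S)_{k'}|\le C\varepsilon_n$ and $1\le\rho_{kk'}^py_k$. Assumption 3.9(4) and (B.11) therefore give

$$|(A\theta_S)_k|\le C\delta_n+C\varepsilon_ny_k,\qquad k\in S.\tag{B.12}$$

For $0<\eta\le1/4$ and $l(k)\ge j$, define $w_k=2^{\eta(l(k)-j)}(1+\eta2^j\|x_k-x\|)^{-p}$. Then

$$\frac{w_k}{w_{k'}}\le2^{\eta|l(k)-l(k')|}\big(1+\eta2^{l(k)\wedge l(k')}\|x_k-x_{k'}\|\big)^p\le1+\eta\rho_{kk'}^p.$$

The last step holds because the middle expression is convex in $\eta$, equals $1$ at $\eta=0$, and equals $\rho_{kk'}^p$ at $\eta=1$. By symmetry, $|w_k/w_{k'}-1|\le\eta\rho_{kk'}^p$.

The matrix $(A_{kk'}(w_k/w_{k'}-1))_{k,k'\in S}$ thus has absolute row and column sums at most $C_0\eta$, and hence operator norm at most $C_0\eta$. Fix $\eta=1/(4C_0^2)$, where we may assume $C_0\ge1$. The eigenvalue bound on $A$ and (B.12) give

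$$\frac1{2C_0}\sum_Sw_k^2\theta_k^2\le\sum_Sw_k^2\theta_k(A\theta_S)_k\le C\sum_Sw_k^2|\theta_k|(\delta_n+\varepsilon_ny_k).$$

On $S$ we have $\varepsilon_n\le|\theta_k|/\gamma$, so $\delta_n|\theta_k|\le\theta_k^2/(\gamma\sqrt\kappa)$. For any $c_1>0$, two applications of Young's inequality also give $\varepsilon_ny_k|\theta_k|\le c_1\theta_k^2+C(c_1)\varepsilon_n^2y_k^4$. Taking $c_1$ small and $\kappa_0$ large, we obtain

$$\sum_Sw_k^2\theta_k^2\le C\varepsilon_n^2\sum_{l(k)\ge j}w_k^2y_k^4\le C\varepsilon_n^2\sum_{l\ge j}2^{(2\eta-2d)(l-j)}\sum_{l(k)=l}\big(1+2^j\|x_k-x\|\big)^{-2d}.$$

The inner sum is at most $C2^{(l-j)d}$, so the right side is at most $C\varepsilon_n^2$. By (B.11), $w_k\le C$ for every $k\in S$.

If $k\in S$ and $\phi_k(x)\ne0$, then $w_k\ge c2^{\eta(l(k)-j)}$. Every selected wavelet that contributes to $h(x)$ therefore has level at most $j+C$. Using the first bound in (B.11) up to that level and the decay of $\beta_k^0$ beyond it, we conclude that

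$$|h(x)-h_0(x)|\le C\sum_{l\le j+C}2^{l(a+d/2)}\varepsilon_n+C\sum_{l\ge j}2^{-lt(x)}\le C\varepsilon_n^{t(x)/(t(x)+a+d/2)}.$$

The constants do not depend on $x$, which proves the theorem. □
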